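# Beating the Logarithmic Barrier for Average Latency in Oblivious Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study fractional oblivious routing between arbitrary source–target pairs in an undirected network on $n$ nodes. A link $e$ has latency $r_e\cdot\mathrm{load}(e)^{p-1}$ for a fixed $p\ge2$, so that $p=2$ is the case of linear latencies. Since 2009 the best competitive ratio known for average latency has been $O(\log^p n)$, which can be attained with trees and with electrical flows.

We show that this bound is not optimal: every network has an oblivious routing scheme with competitive ratio $O(\log^p n/\log\log\log n)$. Equivalently, the $\ell_p$-norm of the link loads admits a ratio of $o(\log n)$, which is impossible for congestion. The proof is existential. The scheme is necessarily nonlinear, since every linear scheme, including tree-based and electrical routing, has ratio $\Omega(\log^p n)$ on expanders.

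## 1 Introduction

An oblivious routing scheme fixes a unit flow for each pair of nodes before any traffic is known. Its competitive ratio is the worst-case factor by which it costs more than a routing tailored to the traffic. For congestion in undirected networks the best possible ratio is $\Theta(\log n)$ [13].

Harsha, Hayes, Narayanan, Räcke and Radhakrishnan [9] studied the cost $\sum_e r_e\,\mathrm{load}(e)^2$, the total latency under linear latency functions. For a single target they proved that the naïve scheme, which sends each demand along its own electrical flow, is $O(\log n)$-competitive. They also proved that no scheme beats $\Omega(\sqrt{\log n})$. They asked what happens with many targets, both for upper and for lower bounds.

Englert and Räcke [5] gave a tree-based scheme with ratio $O(\log n)$ for the $\ell_p$-norm of the loads, and a lower bound of $\Omega(\log n/\log\log n)$. For the cost $\sum_e r_e\,\mathrm{load}(e)^p$ their upper bound reads $O(\log^p n)$. Recent work has reached the same bound with electrical flows [7, 8], and it is tight for electrical routing [6]. One might therefore expect the logarithm to be the true price of obliviousness, as it is for congestion. We show that it is not.

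**MAIN THEOREM.** *Fix $p\ge2$. Every undirected network on $n$ nodes with latency functions $r_e\cdot\mathrm{load}(e)^{p-1}$ has a fractional oblivious routing scheme, for all source–target pairs, whose competitive ratio for average latency is $O(\log^p n/\log\log\log n)$. The implied constant depends only on $p$.*

In particular, linear latencies admit a ratio of $o(\log^2 n)$. The saving grows slowly and we do not match the lower bound. It does separate general oblivious routing from all linear schemes, which we show cannot beat $\Omega(\log^p n)$.

**Proof Techniques.** By duality we may assume that we face a known collection of traffic scenarios. We must then find one cheap path for each pair $(s,t)$. We set up a reversible random walk adapted to the scenarios. The path follows the walk from $s$ to a node $z$, follows an independent walk from $t$ to a node $z'$, and joins $z$ to $z'$ by a shortest path.

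An electrical flow corresponds to running both walks forever. We stop as soon as a constant fraction of the distribution of $z'$ is dominated by $K$ times that of the walk from $s$. The walk can produce only $O(\log n)$ entropy, so a large $K$ lets us stop early. This saves a factor of order $\log K$ in the competitive ratio.

The danger is the middle leg. The two distributions may overlap in only a $1/K$ fraction of their mass, so traffic could concentrate by a factor $K$, far more than we saved. The main step is to show that this rarely matters. Consider a scenario and the path that its optimal routing uses for $(s,t)$.

* If that path is long, the optimum has already paid for the factor $K$.
* If it is short, we slide the starting point of the second walk along it, from $s$ to $t$. We view the two walks as the halves of one trajectory, cut at a random time. The expected cost of the middle leg is a martingale along this trajectory, so a typical single step barely changes it.

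### 1.1 Related Work.

Routing through random intermediate nodes goes back to Valiant and Brebner [16]. Bhaskara and Vijayaraghavan [4] made the scheme of [5] constructive for all $p$. Online algorithms, which see the current loads, achieve a constant ratio for fixed $p$ [1].

Multi-commodity electrical routing was analyzed through random walks by Lawler and Narayanan [10]. For $p=2$ its ratio is governed by the localization of electrical flows. This was bounded by Schild, Rao and Srivastava [14], and optimally by Gurel-Gurevich, Nachmias and Sachdeva [8]. Goranci, Henzinger, Räcke and Sricharan [7] use [8] to show that a single electrical network is $O(\log n)$-competitive for any given $\ell_p$-norm. All these oblivious schemes are linear.

Several of our tools are borrowed. Combining many scenarios into one length and one capacity per edge is in the spirit of [5, 13]. Bounding displacement and gradients of a walk by its entropy is classical [17, 3], and entropy also underlies [8]. Lemma 5.2 combines a Littlewood–Paley estimate [15] with the dyadic decomposition of Rademacher and Menshov. The lower bound for linear schemes is the expander argument of Linial, London and Rabinovich [11].

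## 2 Definitions, problem statement, results.

The network is a connected simple undirected graph $G=(V,E)$ on $n$ nodes with resistances $r_e>0$. We fix $p\ge2$ and let $q=p/(p-1)\in(1,2]$. We write $A\lesssim B$ if $A\le C\cdot B$ for a constant $C$ depending only on $p$. We assume that $n$ is large in terms of $p$, and put $L=\ln(7n)$.

**Problem statement:** For a pair $i=(s_i,t_i)$ of distinct nodes, let $\mathcal P_i$ be the set of simple paths from $s_i$ to $t_i$. A *routing* $R$ gives a probability distribution $R_i$ on each $\mathcal P_i$. For demands $D_i\ge0$,
$$\mathrm{load}(e)=\sum_iD_i\Pr_{P\sim R_i}[e\in P],\qquad \mathrm{cost}(R,D)=\sum_er_e\,\mathrm{load}(e)^p .$$
Let $\mathrm{OPT}(D)=\min_R\mathrm{cost}(R,D)$. An oblivious scheme uses the same $R$ for every $D$.

**Linear schemes:** A scheme is *linear* if there are vectors $\vec f_v\in\mathbb R^E$ such that its net flow from $s$ to $t$ is $\vec f_s-\vec f_t$ for all $s,t$. Electrical routings, tree routings and their convex combinations are linear.

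**THEOREM 2.1.** *Every network has a routing $R$ such that, for all $D$,*
$$\mathrm{cost}(R,D)\lesssim\frac{\log^pn}{\log\log\log n}\cdot\mathrm{OPT}(D).$$

**THEOREM 2.2.** *On 3-regular expanders with unit resistances, every linear scheme has competitive ratio $\Omega(\log^pn)$.*

Theorem 2.1 is proved in Sections 3–6 and Theorem 2.2 in Section 7. We use three standard facts. For probability vectors $\mu,\mu'$ let $J(\mu,\mu')=\sum_z(\mu(z)-\mu'(z))\ln\frac{\mu(z)}{\mu'(z)}$.

**FACT 2.3. (Divergences)** *For $a,b>0$ we have $(a-b)\ln\frac ab\ge4(\sqrt a-\sqrt b)^2\ge\frac{2(a-b)^2}{a+b}$. For $\Lambda>1$,*
$$\|\mu-\mu'\|_1\le\sqrt{J(\mu,\mu')},\qquad\sum_z(\mu(z)-\Lambda\mu'(z))_+\le\frac{J(\mu,\mu')}{\ln\Lambda}.$$
*Neither $J$ nor either left-hand side increases when a Markov kernel is applied to both measures. Moreover, $J$ is additive over product measures.*

**FACT 2.4. (Martingale cotype [12])** *Every martingale $N_0,\dots,N_k$ with values in $\ell_q$ satisfies $\sum_j\mathbb E\|N_{j+1}-N_j\|_q^2\lesssim\mathbb E\|N_k\|_q^2$.*

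**FACT 2.5. (Riesz–Thorin for mixed norms [2])** *Suppose that a linear map between finite arrays of complex numbers has norm at most $B^{1/r}$ from $\ell_\infty(\ell_r)$ to a weighted $\ell_1(\ell_r)$, for $r=1$ and for $r=2$. Then the same holds for all $r\in[1,2]$.*

## 3 Stopping early pays

Let $\Omega$ be a finite set of *scenarios*. Powers, absolute values, maxima and inequalities of vectors in $\mathbb R^\Omega$ are coordinatewise. An unmarked norm is the $\ell_q$-norm.

**LEMMA 3.1.** *Let each edge have a length $\ell_e>0$, a capacity $c_e>0$ and a weight $w_e\in\mathbb R_+^\Omega$ with $\|w_e\|\le\ell_e$. Let each path $P\in\bigcup_i\mathcal P_i$ carry a vector $\gamma_P\in\mathbb R_+^\Omega$, and suppose that $g_e=\sum_{P\ni e}\gamma_P$ satisfies $\|g_e\|_p\le c_e$. Put*
$$d_i=\sum_{P\in\mathcal P_i}\gamma_P,\qquad C_i=\min_{P\in\mathcal P_i}\sum_{e\in P}\langle d_i,w_e\rangle .$$
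*Then $\sum_iC_i\le\alpha\sum_ec_e\ell_e$, where $\alpha\lesssim L/(\ln\ln L)^{1/p}$.*

We first derive Theorem 2.1. Take any finite family of demands $D^\omega$, $\omega\in\Omega$. Let $\gamma_P(\omega)$ be the flow on $P$ in an optimal routing of $D^\omega$. Let $R$ minimize $A=\sum_\omega\mathrm{cost}(R,D^\omega)$, let $x_e\in\mathbb R_+^\Omega$ be its vector of loads on $e$, and put $w_e=r_ex_e^{p-1}$.

By first-order optimality, $R_i$ is supported on paths that attain $C_i$. Hence $\sum_iC_i=\sum_e\langle x_e,w_e\rangle=A$. Apply the lemma with $\ell_e\downarrow\|w_e\|$ and $c_e\downarrow\|g_e\|_p$. Hölder's inequality gives
$$A\le\alpha\sum_er_e\|x_e\|_p^{p-1}\|g_e\|_p\le\alpha A^{1/q}\Big(\sum_\omega\mathrm{OPT}(D^\omega)\Big)^{1/p}.$$
Thus $A\le\alpha^p\sum_\omega\mathrm{OPT}(D^\omega)$.

Cost is convex in $R$ and homogeneous in $D$, so the same bound holds with arbitrary nonnegative weights on the scenarios. By the minimax theorem, any finitely many demands have a common $\alpha^p$-competitive routing. The set of routings is compact, so one routing serves all demands. This proves Theorem 2.1, given the lemma.

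**Proof of Lemma 3.1.** Scale $c$ and $\gamma$ so that $\sum_ec_e\ell_e=1$. Let $Z=\sum_iC_i$, which we may assume is positive. Set
$$\Lambda=L^{1/(2p)},\qquad K=(\ln\Lambda)^{1/(10p)} .$$
We must show that $Z\lesssim L/(\ln K)^{1/p}$.

Let $\mathrm{dist}$ be the shortest-path metric of $\ell$, and let $\ell(P)$ be the length of $P$. Fix a shortest path for every unordered pair $\{u,v\}$, and let $W(u,v)$ be the sum of $w_e$ along it. Then $\|W(u,v)\|\le\mathrm{dist}(u,v)$. Define
$$b_P=\sum_{e\in P}\ell_e\big\langle\gamma_P,(g_e/c_e)^{p-1}\big\rangle,\qquad\text{so that}\quad\sum_Pb_P\le1 .$$

**The walk.** We build a multigraph of *links* on $V$. Each link $a$ has a *volume* $\nu_a$ and a length $\ell_a$ that is at least the distance between its ends. There are three kinds.

1. Each edge $e$ is a link of length $\ell_e$ and volume $\nu_e=c_e\ell_e$.
2. Each pair $i$ gives a link $\{s_i,t_i\}$ of length $\ell_i=\mathrm{dist}(s_i,t_i)$ and volume $C_i/Z$.
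3. Let $P$ start at $s$, and let $e$ be an edge that $P$ enters at a node $u\ne s$. This gives a link $a(P,e)=\{s,u\}$ of length $\ell(P)$ and volume $b_P\ell_e/\ell(P)$.

The total volume is at most 3. Put $k_a=\nu_a/\ell_a^2$ and $m(u)=1/n+\sum_{a\ni u}\nu_a$, so that $m(V)\le7$. Let $X_\tau$ be the continuous-time walk with generator
$$\Delta\psi(u)=\frac1{m(u)}\sum_{a=\{u,v\}}k_a\,(\psi(v)-\psi(u)).$$
Let $H_\tau=e^{\tau\Delta}$, and let $\mu_u^\tau$ be the law of $X_\tau$ given $X_0=u$. The walk is irreducible, and $m(u)\mu_u^\tau(z)=m(z)\mu_z^\tau(u)$.

From now on $T$ ranges over the integer powers of 2, which we call *scales*. For a link $a=\{u,v\}$ define
$$U_T(a)=\frac{\sqrt{T\,J(\mu_u^T,\mu_v^T)}}{\ell_a},\qquad\delta_T(a)=\|\mu_u^T-\mu_v^T\|_1\le\frac{\ell_aU_T(a)}{\sqrt T}.$$
In Section 4 we prove that
$$\sum_a\nu_a\sum_TU_T(a)^2\le14L,\qquad\mathbb E_x\,\mathrm{dist}(x,X_\tau)\le\sqrt{\tau L}.\tag{3.1}$$

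**When to stop.** Let $T_i$ be the least scale $T\ge\ell_i^2/2$ with
$$\sum_z\big(\mu_{t_i}^T(z)-K\mu_{s_i}^T(z)\big)_+\le\tfrac14 .\tag{3.2}$$
If $T_i\ge\ell_i^2$, then (3.2) fails at $T_i/2$. Fact 2.3 then gives $U_{T_i/2}(i)^2\ge T_i\ln K/(8\ell_i^2)$. By (3.1),
$$\sum_i\frac{C_i}Z\cdot\frac{T_i}{\ell_i^2}\le1+\frac{112L}{\ln K}.$$
Put $Y^2=2+224L/\ln K$, and call $i$ *good* if $T_i\le Y^2\ell_i^2$. Markov's inequality gives $Z\le2\sum_{i\text{ good}}C_i$.

From now on $P$ ranges only over paths of good pairs. We write $s_P,t_P,T_P$ for the data of its pair. Note that
$$\frac{\sqrt{T_P}}{\ell(P)}\le Y,\qquad Y^{2/p}L^{1/q}\lesssim\frac L{(\ln K)^{1/p}}.\tag{3.3}$$

**The path.** Fix a good pair $i=(s,t)$ and let $T=T_i$. Choose $\sigma$ uniformly in $[T,2T]$ and put $\sigma'=3T-\sigma$. Run a walk from $s$ for time $\sigma$, ending at $z$. Run an independent walk from $t$ for time $\sigma'$, ending at $z'$.

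Record the position of each walk at times $\dots,T/4,T/2,T$ and at its end. Join consecutive recorded positions by the fixed shortest paths, and join $z$ to $z'$ likewise. This gives a route from $s$ to $t$, with two *outer legs* and a *middle leg*. For every scale $T$ define
$$Q_T(x)=\mathbb E_xW(x,X_T)+\frac1T\int_0^T\mathbb E_xW(x,X_\tau)\,d\tau,\qquad\varphi_T=H_TQ_T .$$
The expected weight of the outer legs is at most $\sum_{T\le T_i}(\varphi_T(s)+\varphi_T(t))$.

Let $M_T=20\sqrt{TL}$. Let $W_T(z,z')=W(z,z')$ if $\mathrm{dist}(z,z')\le M_T$, and $W_T(z,z')=0$ otherwise. We reject the route if $\mathrm{dist}(z,z')>M_T$. Otherwise we accept it with probability $\min\{1,K\mu_s^{\sigma'}(z')/\mu_t^{\sigma'}(z')\}$.

By (3.1), $\mathbb E\,\mathrm{dist}(z,z')\le2\sqrt{2TL}+\sqrt{2T}\le M_T/4$. Together with (3.2), this shows that we accept with probability at least $1/2$. The expected weight of the middle leg, counted only on acceptance, is
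$$\Psi_i=\mathbb E_\sigma\sum_{z,z'}\mu_s^\sigma(z)\,\min\{\mu_t^{\sigma'}(z'),K\mu_s^{\sigma'}(z')\}\,W_T(z,z').$$
Every accepted route contains a simple $s$–$t$ path, so it costs at least $C_i$. Writing $\Psi_P=\Psi_i$ for $P\in\mathcal P_i$, we get
$$Z\le4\sum_P\sum_{T\le T_P}\langle\gamma_P,\varphi_T(s_P)+\varphi_T(t_P)\rangle+4\sum_P\langle\gamma_P,\Psi_P\rangle .$$
Lemma 3.1 therefore follows from the next proposition. Part (a) is proved in Section 5 and part (b) in Section 6.

**PROPOSITION 3.2.**

*(a) $\sum_P\sum_{T\le T_P}\langle\gamma_P,\varphi_T(s_P)+\varphi_T(t_P)\rangle\lesssim L/(\ln K)^{1/p}$.*

*(b) $\sum_P\langle\gamma_P,\Psi_P\rangle\lesssim L/(\ln K)^{1/p}$.*

## 4 The walk doesn't do much

Orient every link arbitrarily, and write $\nabla_a\psi$ for the difference of $\psi$ across $a$.

**Proof of (3.1).** Fix $x$ and let $\varrho(u)=\mu_x^\tau(u)/m(u)$. The quantity $\sum_um(u)\varrho(u)\ln\varrho(u)$ starts at a value of at most $\ln n$ and never falls below $-\ln7$. It decreases at rate
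$$I_x(\tau)=\sum_ak_a\,\nabla_a\varrho\,\nabla_a\ln\varrho .$$
Hence $\int_0^\infty I_x\le L$.

By reversibility, $\sum_xm(x)I_x(\tau)=\sum_{a=\{u,v\}}k_aJ(\mu_u^\tau,\mu_v^\tau)$. Each term on the right is nonincreasing in $\tau$. Integrating over the intervals $[T/2,T]$ gives the first inequality.

For a real function $\psi$, the derivative of $\mathbb E_x\psi(X_\tau)$ is $-\sum_ak_a\nabla_a\psi\,\nabla_a\varrho$. Cauchy–Schwarz and Fact 2.3 give
$$\Big|\frac d{d\tau}\mathbb E_x\psi(X_\tau)\Big|^2\le\frac{I_x(\tau)}2\sum_u\varrho(u)\sum_{a\ni u}k_a(\nabla_a\psi)^2 .\tag{4.1}$$
For $\psi=\mathrm{dist}(x,\cdot)$ the double sum is at most 1. So $\mathbb E_x\mathrm{dist}(x,X_\tau)\le\int_0^\tau\sqrt{I_x}\le\sqrt{\tau L}$. □

The walk cannot move this far at many scales. Define
$$S_T(x)=\sup_{\tau\le3T}\mathbb E_x\mathrm{dist}(x,X_\tau)+\sup_{\tau\le3T}\big(\mathbb E_x\min\{\mathrm{dist}(x,X_\tau),M_T\}^2\big)^{1/2}.$$
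Clearly $S_T(x)\lesssim M_T$ and $\|Q_T(x)\|\le2S_T(x)$.

**LEMMA 4.1.** $\sum_xm(x)\sum_TS_T(x)^2/T\lesssim L$.

*Proof.* Let $N_T(x)=\int_0^{3T}I_x(\tau)\sqrt{\tau T}\,d\tau$. Summing a geometric series gives $\sum_TN_T(x)/T\lesssim L$. Since $\int_0^{3T}d\tau/\sqrt{\tau T}<4$, Cauchy–Schwarz bounds the square of the first supremum by $4N_T(x)$.

For the second supremum let $\psi=\min\{\mathrm{dist}(x,\cdot),M_T\}^2$ and $y(\tau)=\mathbb E_x\psi(X_\tau)$. Put
$$\lambda_a=\min\{\ell_a,M_T\},\qquad\beta_T(u)=\frac1{m(u)}\sum_{a\ni u}k_a\lambda_a^4 .$$
For $a\ni u$ we have $(\nabla_a\psi)^2\le\lambda_a^2(8\psi(u)+2\lambda_a^2)$. So (4.1) gives
$$y'\le\sqrt{I_x\cdot(4y+H_\tau\beta_T(x))}\le8I_x\sqrt{\tau T}+\frac{4y+H_\tau\beta_T(x)}{32\sqrt{\tau T}} .$$
Integrating and absorbing the term in $y$,
$$\sup_{\tau\le3T}y(\tau)\le16N_T(x)+\int_0^{3T}\frac{H_\tau\beta_T(x)}{16\sqrt{\tau T}}\,d\tau .$$
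Summed against $m(x)$, the last integral is $\lesssim\sum_a\nu_a\lambda_a^4/\ell_a^2$. Finally, $\sum_T\lambda_a^4/(\ell_a^2T)\lesssim L$ for each link, because the terms decay geometrically on both sides of $T=\ell_a^2/L$. □

Next we show that an edge matters at only $O(L)$ scales. Define its *window* to be $\mathcal T_e=\{T:\ell_e^2\le T\le n^6\ell_e^2\}$.

**LEMMA 4.2.** $\sum_ec_e\sum_{T>n^6\ell_e^2}\delta_T(e)M_T\lesssim1$.

*Proof.* Let $e=\{u,v\}$ with $\delta_T(e)>0$. Choose $\chi:V\to\{\pm1\}$ so that $\psi=H_T\chi$ satisfies $\psi(u)-\psi(v)=\delta_T(e)$. Sum $-m\Delta\psi$ over the set $\{\psi\ge\psi(u)\}$. Every link leaving this set contributes a nonnegative amount, and $e$ is one of them. Hence
$$k_e\delta_T(e)\le\sum_xm(x)|\Delta\psi(x)|\le\sqrt7\,\|\Delta H_T\chi\|_{L^2(m)}\le7/T .$$
Thus $c_e\delta_T(e)M_T\lesssim\ell_e\sqrt{L/T}$. Sum this over $T>n^6\ell_e^2$ and over at most $n^2$ edges. □

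For vectors $B_T(e)$ indexed by scales and edges, define
$$\Gamma(B)=\sum_ec_e\Big(\sum_{T\ge\ell_e^2}\|B_T(e)\|^q\Big)^{1/q}.$$
We will use this quantity as follows. Suppose that each path $P$ is assigned at most two scales, all at least $\ell(P)^2$. Let $g_e^T$ be the sum of $\gamma_P$ over the paths through $e$ that are assigned $T$. These vectors are nonnegative, so $\sum_T\|g_e^T\|_p^p\le\|\sum_Tg_e^T\|_p^p\le(2c_e)^p$. Hölder's inequality gives
$$\sum_{(P,T)}\sum_{e\in P}\langle\gamma_P,|B_T(e)|\rangle\le2\Gamma(B).\tag{4.2}$$

The last estimate of this section is the martingale bound. For each scale let $A_T(z,z')$ be a vector, over any finite index set, with $\|A_T(z,z')\|\le\min\{\mathrm{dist}(z,z'),M_T\}$. Put
$$A_T^\sigma(z,v)=\sum_{z'}\mu_v^{3T-\sigma}(z')A_T(z,z').$$
For $e=\{u,v\}$, with $\sigma$ uniform in $[T,2T]$, define
$$B_T^A(e)=\mathbb E_\sigma\sum_z\big(\mu_u^\sigma(z)+\mu_v^\sigma(z)\big)\,\big|A_T^\sigma(z,v)-A_T^\sigma(z,u)\big| .$$

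**LEMMA 4.3.** $\Gamma(B^A)\lesssim L^{1/q}$.

*Proof.* For the walk started at $z$, the process $A_T^\sigma(z,X_\sigma)$ is a martingale in $\sigma$ with final value $A_T(z,X_{3T})$. Apply Fact 2.4 on partitions of $[T,2T]$ whose mesh tends to zero. Keeping only the jumps across edges of $G$, we obtain
$$\int_T^{2T}\sum_u\frac{\mu_z^\sigma(u)}{m(u)}\sum_{e=\{u,v\}}k_e\|A_T^\sigma(z,v)-A_T^\sigma(z,u)\|^2\,d\sigma\lesssim S_T(z)^2 .$$
Multiply by $m(z)/T$ and sum over $z$ and $T$. Reversibility turns $m(z)\mu_z^\sigma(u)/m(u)$ into $\mu_u^\sigma(z)$. By Jensen's inequality and Lemma 4.1,
$$\sum_ek_e\sum_T\|B_T^A(e)\|^2\lesssim L .$$

On a window, the $\ell_q$-norm over scales is at most $O(L^{1/q-1/2})$ times the $\ell_2$-norm. Since $c_e=\sqrt{\nu_ek_e}$, Cauchy–Schwarz bounds the contribution of the windows to $\Gamma(B^A)$ by $O(L^{1/q})$. Above the windows, use $\|B_T^A(e)\|\le2\delta_T(e)M_T$ and Lemma 4.2. □

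## 5 The outer legs are cheap

We have to bound sums of terms $\langle\gamma_P,\psi_T(s_P)\rangle$. The capacities limit how much flow uses each edge, so we move the evaluation point from $s_P$ to a random edge of $P$. For $\psi\ge0$ and any probability distribution $\lambda$ on the edges of $P$,
$$\psi(s_P)\le\sum_{e=\{u,v\}\in P}\lambda(e)\big(\psi(u)+\psi(v)\big)+\sum_{e\in P}|\nabla_e\psi| .\tag{5.1}$$

Call a family of functions $\psi_T:V\to\mathbb R_+^\Omega$ *admissible* if $\sum_xm(x)\sum_T\|\psi_T(x)\|^2/T\lesssim L$. The family $\varphi$ is admissible, by Lemma 4.1 and the stationarity of $m$. For a set $\mathcal Q$ of pairs $(P,T)$ with $T\le T_P$, write
$$\mathcal Q[\psi]=\sum_{(P,T)\in\mathcal Q}\langle\gamma_P,\psi_T(s_P)\rangle .$$
Let $b(\mathcal Q)\le1$ be the sum of $b_P$ over the paths that occur in $\mathcal Q$.

**LEMMA 5.1.** *Let $\psi$ be admissible.*

*(a) Suppose that $T\le\ell(P)^2$ for all $(P,T)\in\mathcal Q$. Then*
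$$\mathcal Q[\psi]\le O(L^{1/q})+\sum_P\sum_{e\in P}\Big\langle\gamma_P,\Big|\sum_{T:(P,T)\in\mathcal Q}\chi_{P,T}(e)\nabla_e\psi_T\Big|\Big\rangle$$
*for some coefficients $\chi_{P,T}(e)\in[0,1]$ with the following property. If $j$ is the length of $P$ up to and including $e$, then $\chi_{P,T}(e)=0$ for $T\le j^2$ and $\chi_{P,T}(e)=1$ for $T\ge4j^2$.*

*(b) Suppose that $1\le y_0<\sqrt T/\ell(P)\le y_1$ for all $(P,T)\in\mathcal Q$. Then*
$$\mathcal Q[\psi]\lesssim y_1^{2/p}L^{1/q}\,b(\mathcal Q)^{1/p}+\ln(2y_1/y_0)\,\Gamma(\nabla\psi).$$

*Both parts also hold when $P$ is traversed from $t_P$ and $\psi_T$ is evaluated there.*

*Proof.* For $e=\{u,v\}$ let $h_T(e)=(\|\psi_T(u)\|+\|\psi_T(v)\|)/\sqrt T$. Admissibility gives $\sum_e\nu_e\sum_Th_T(e)^2\lesssim L$.

(a) Parametrize $P$ by arc length. Let $o_{P,T}(e)$ be the length of the overlap of $e$ with $(\sqrt T/2,\sqrt T]$. The edges shorter than $\sqrt T/(4n)$ have total length less than $\sqrt T/4$. Choose one of the other edges with probability proportional to its overlap. This probability is at most $4o_{P,T}(e)/\sqrt T$.

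Telescope $\psi_T$ from $s_P$ to the node at which $P$ enters the chosen edge. Let $\chi_{P,T}(e)$ be the probability that $e$ is crossed on the way. These coefficients have the stated property, and the telescoping terms give the double sum in the lemma.

It remains to bound the values at the chosen edges. Let $g_e^T=\sum_{P:(P,T)\in\mathcal Q}o_{P,T}(e)\gamma_P$. These values contribute at most
$$4\sum_e\sum_{T\le16n^2\ell_e^2}\|g_e^T\|_p\,h_T(e).$$
For $T<\ell_e^2$, use $\|g_e^T\|_p\le c_e\sqrt T$ and Cauchy–Schwarz. The other scales lie in $\mathcal T_e$. For them use $\sum_Tg_e^T\le2\ell_eg_e$, which holds because each point of $P$ lies in at most two of the intervals, and then Hölder's inequality. Together, edge $e$ contributes $\lesssim\nu_eL^{1/q-1/2}(\sum_Th_T(e)^2)^{1/2}$. The sum over $e$ is $\lesssim L^{1/q}$.

(b) Split $\mathcal Q$ into $O(\ln(2y_1/y_0))$ classes in which $y<\sqrt T/\ell(P)\le2y$, for $y=y_0,2y_0,\dots$ below $y_1$. The bounds $y^{2/p}$ form a geometric series, so it suffices to treat one class. In it, each path has at most two scales.

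Let $g_e^T$ be as in (4.2). Let $g'_e$ be the sum of $\gamma_P$ over the paths of the class that use $e$. Then $(\sum_T\|g_e^T\|_p^p)^{1/p}\le2\|g'_e\|_p$. Since $\|g'_e\|_p^p\le\langle g'_e,g_e^{p-1}\rangle$, we also have
$$\sum_e\nu_e(\|g'_e\|_p/c_e)^p\le b(\mathcal Q).\tag{5.2}$$

Write $\psi_T=\psi_T^{\rm lo}+\psi_T^{\rm hi}$, where $\psi_T^{\rm lo}=\psi_T\cdot\min\{1,y\sqrt T/\|\psi_T\|\}$. Radial retraction onto a ball is 2-Lipschitz in every normed space. So by (4.2), the gradient terms of (5.1) for both parts total $O(\Gamma(\nabla\psi))$.

For $\psi^{\rm hi}$ take $\lambda(e)=\ell_e/\ell(P)\le2y\ell_e/\sqrt T$.

For $\psi^{\rm lo}$ take $\lambda(e)$ proportional to $\delta_{T/2}(e)$. Let $i$ be the pair of $P$. We have $\ell_i^2/2<T/2<T_i$, so (3.2) fails at $T/2$. The triangle inequality gives $\sum_{e\in P}\delta_{T/2}(e)\ge1/4$. Hence $\lambda(e)\lesssim\ell_eU_{T/2}(e)/\sqrt T$.

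The averaged terms of (5.1) therefore total $\lesssim\sum_e\ell_e\sum_T\|g_e^T\|_p\,\zeta_T(e)$, where
$$\zeta_T=y\,h_T\mathbf 1[h_T>y]+U_{T/2}\min\{h_T,2y\}.$$
Since $q\le2$,
$$\zeta_T^q\lesssim y^{2q-2}\big(h_T^2+U_{T/2}^qh_T^{2-q}\big)\lesssim y^{2q-2}\big(h_T^2+U_{T/2}^2\big).$$
Apply Hölder's inequality over $T$ and then over $e$, and use (3.1) and (5.2). As $(2q-2)/q=2/p$, the result is $\lesssim y^{2/p}L^{1/q}b(\mathcal Q)^{1/p}$. □

For the outer legs, one path pays at many scales, so we need cancellation between the gradients of the $\varphi_T$. A *block* is a set of scales $\{2^j:a2^b\le j<(a+1)2^b\}$ with integers $a$ and $b\ge0$. Let $\mathcal D_e$ be the set of blocks contained in $\mathcal T_e$.

**LEMMA 5.2.** $\displaystyle\sum_ec_e\Big(\sum_{I\in\mathcal D_e}\Big\|\sum_{T\in I}\nabla_e\varphi_T\Big\|^q\Big)^{1/q}\lesssim(L\ln L)^{1/q}$.

*Proof.* Consider the linear map that sends an array of vectors $a_T(x)\in\mathbb C^\Omega$ to the array
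$$\sum_{T\in I}\nabla_eH_T(S_Ta_T),\qquad e\in E,\ I\in\mathcal D_e .$$
Only finitely many scales are involved. Give the input the norm $\max_{T,x}\|a_T(x)\|_r$ and the output the norm $\sum_ec_e(\sum_I\|\cdot\|_r^r)^{1/r}$. We show that the map has norm $\lesssim(L\ln L)^{1/r}$ for $r=1,2$. The lemma then follows from Fact 2.5 with $a_T=Q_T/S_T$.

Take an input of norm 1. Each scale lies in $O(\ln L)$ blocks of size $O(L)$.

For $r=1$, Cauchy–Schwarz and Fact 2.3 give, for $e=\{u,v\}$,
$$c_e\|\nabla_eH_T(S_Ta_T)\|_1\le\nu_eU_T(e)\Big(\frac{H_TS_T^2(u)+H_TS_T^2(v)}T\Big)^{1/2}.$$
By (3.1) and Lemma 4.1, the sum of this over $e$ and $T$ is $\lesssim L$. The blocks add a factor $O(\ln L)$.

For $r=2$, expand in the eigenfunctions of $-\Delta$. For every eigenvalue $\lambda$ and all numbers $\xi_T$,
$$\lambda\Big|\sum_Te^{-\lambda T}\xi_T\Big|^2\le\Big(\sum_T\lambda Te^{-2\lambda T}\Big)\sum_T\frac{|\xi_T|^2}T\lesssim\sum_T\frac{|\xi_T|^2}T .$$
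So every block $I$ satisfies
$$\sum_ek_e\Big\|\sum_{T\in I}\nabla_eH_T(S_Ta_T)\Big\|_2^2\lesssim\sum_{T\in I}\sum_x\frac{m(x)S_T(x)^2}T .$$
The sum over all blocks of size $O(L)$ is $\lesssim L\ln L$. Cauchy–Schwarz with $c_e=\sqrt{\nu_ek_e}$ finishes the proof. □

**Proof of Proposition 3.2(a).** By symmetry we treat only $s_P$. We have $\|\nabla_e\varphi_T\|\lesssim\delta_T(e)M_T$, so by Lemma 4.2 the gradients above the windows contribute $O(1)$ in total. Single scales are blocks, so Lemma 5.2 gives $\Gamma(\nabla\varphi)\lesssim(L\ln L)^{1/q}$.

First consider the pairs with $T\le\min\{T_P,\ell(P)^2\}$, and apply Lemma 5.1(a). The inner sum there consists of a sum over consecutive scales and at most two further terms. All of its scales are at least $\ell_e^2$. Its part inside $\mathcal T_e$ splits into $O(\ln L)$ blocks. In absolute value that part is therefore at most
$$O(\ln L)\cdot\max_{I\in\mathcal D_e}\Big|\sum_{T\in I}\nabla_e\varphi_T\Big| ,$$
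which does not depend on $P$. By Lemma 5.2 these pairs contribute $\lesssim L^{1/q}\ln^2L$.

For the remaining pairs apply Lemma 5.1(b) with $y_0=1$ and $y_1=Y$. By (3.3) they contribute $\lesssim L/(\ln K)^{1/p}+L^{1/q}\ln^2L$. Since $q>1$, the first term dominates. □

## 6 So is the middle leg

We compare the middle leg with what it would be if both walks started at the same node. Let $\pi_u$ be the law of $(\sigma,z,z')$, where $\sigma$ is uniform in $[T,2T]$ and then $z\sim\mu_u^\sigma$ and $z'\sim\mu_u^{3T-\sigma}$ are independent. Define
$$f_T(u)=\mathbb E_{\pi_u}W_T(z,z'),\qquad f_T^*(u)=\big(\mathbb E_{\pi_u}W_T(z,z')^q\big)^{1/q}.$$
Then
$$\|f_T(u)\|\le\|f_T^*(u)\|\le\big(\mathbb E_{\pi_u}\|W_T\|^2\big)^{1/2}\le\min\{2S_T(u),M_T\}.$$
So both families are admissible. The definition of $\Psi_P$ gives the crude bound
$$\Psi_P\le Kf_{T_P}(s_P).\tag{6.1}$$

**LEMMA 6.1.** *$\Gamma(\nabla f)\lesssim L^{1/q}$ and $\Gamma(\nabla f^*)\lesssim L$.*

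*Proof.* Let $F(u,v)=\mathbb E_\sigma\sum_{z,z'}\mu_u^\sigma(z)\mu_v^{3T-\sigma}(z')W_T(z,z')$. This is symmetric in $u$ and $v$, because $W_T$ is symmetric and $\sigma$ has the same law as $3T-\sigma$. For $e=\{u,v\}$, taking $A_T=W_T$,
$$|\nabla_ef_T|\le|F(u,v)-F(u,u)|+|F(v,v)-F(v,u)|\le B_T^A(e).$$
Lemma 4.3 gives the first claim.

For the second, view $\pi_u$ and $\pi_v$ as densities. Minkowski's inequality in each coordinate gives
$$\|\nabla_ef_T^*\|^q\le\int\|W_T\|^q\,|\pi_u^{1/q}-\pi_v^{1/q}|^q .$$
We have $|a^{1/q}-b^{1/q}|^q\lesssim|\sqrt a-\sqrt b|^q(a+b)^{1-q/2}$ and $\|W_T\|^q\le M_T^{2q-2}\|W_T\|^{2-q}$. By Hölder's inequality,
$$\|\nabla_ef_T^*\|^q\lesssim M_T^{2q-2}\Big(\int(\sqrt{\pi_u}-\sqrt{\pi_v})^2\Big)^{q/2}\Big(\int(\pi_u+\pi_v)\|W_T\|^2\Big)^{1-q/2}.$$
By Fact 2.3 the first integral is at most $J(\mu_u^T,\mu_v^T)=\ell_e^2U_T(e)^2/T$. Therefore
$$\|\nabla_ef_T^*\|^q\lesssim\ell_e^qL^{q-1}\Big(U_T(e)^2+\frac{S_T(u)^2+S_T(v)^2}T\Big).$$
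Now (3.1), Lemma 4.1 and Jensen's inequality give $\Gamma(\nabla f^*)\lesssim L^{1/p}L^{1/q}=L$. □

**Proof of Proposition 3.2(b).** Throughout this proof a path $P$ is paired only with $T=T_P$, and we write $s=s_P$ and $t=t_P$. Set
$$y_0=\sqrt L/K^p,\qquad\varepsilon=K^{-2p},\qquad\Theta=\sqrt L\,K^{2p+2}.$$
For an edge $e$ that $P$ enters at $u$, put
$$\eta_P(e)=\sum_z\big(\mu_s^T(z)-\Lambda\mu_u^T(z)\big)_+\le1 .$$
Call $e$ *hot* at scale $T$ if $U_T(e)>\Theta$. We assign each path to the first of the following four cases that applies. In the first three, the crude bound (6.1) suffices.

**Case 1: $\sqrt T/\ell(P)\le y_0$.** For the paths with $T\le\ell(P)^2$ use Lemma 5.1(a). Each path has only one scale, so its gradient term is at most $\Gamma(\nabla f)$. For the other paths use Lemma 5.1(b) on the range $(1,y_0]$. By (6.1) and Lemma 6.1, the contribution is
$$\lesssim K\big(y_0^{2/p}L^{1/q}+L^{1/q}\ln L\big)=L/K+KL^{1/q}\ln L .$$

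In the remaining cases, $1\le y_0<\sqrt T/\ell(P)\le Y\lesssim\sqrt L$. Note that $\ln(2Y/y_0)\lesssim\ln K$.

**Case 2: the hot edges of $P$ satisfy $\sum\delta_T(e)>\varepsilon/2$.** Apply (5.1) to $f_T$, with $\lambda$ proportional to $\delta_T$ on the hot edges. Then
$$\lambda(e)\le\frac{2\ell_eU_T(e)^2}{\varepsilon\Theta\sqrt T}.$$
Using $\|f_T\|\le M_T$, (3.1) and (4.2), the contribution is
$$\lesssim K\Big(\frac{\sqrt L}{\varepsilon\Theta}\sum_e\nu_e\sum_TU_T(e)^2+\Gamma(\nabla f)\Big)\lesssim L/K+KL^{1/q}.$$

**Case 3: $\sum_{e\in P}\eta_P(e)\delta_T(e)>\varepsilon$.** Since Case 2 does not apply, the edges that are not hot contribute more than $\varepsilon/2$ to this sum. On them $\delta_T(e)\le\ell_e\Theta/\sqrt T$. For the first edge of $P$ we have $\eta_P(e)=0$. For the others, Fact 2.3 gives
$$\eta_P(e)\le\frac{\ell(P)^2\,U_T(a(P,e))^2}{T\ln\Lambda}.$$
Combining these bounds,
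$$1\le\frac{2\Theta}{\varepsilon y_0^3\ln\Lambda}\sum_{e}\frac{\ell_e}{\ell(P)}\,U_T(a(P,e))^2 ,$$
where the sum runs over the edges of $P$ after the first. Multiply by $b_P$, and recall that $b_P\ell_e/\ell(P)$ is the volume of $a(P,e)$. By (3.1), the set $\mathcal Q$ of paths in this case satisfies
$$b(\mathcal Q)\lesssim\frac{\Theta L}{\varepsilon y_0^3\ln\Lambda}=K^{2-3p}\le K^{-2p}.$$
By (6.1) and Lemma 5.1(b), the contribution is $\lesssim L/K+KL^{1/q}\ln K$.

**Case 4: all other paths.** Here we must avoid the factor $K$. Split each coordinate of $W_T$ into layers. For $\omega\in\Omega$ and $\theta$ an integer power of 2, let
$$A_T(z,z')_{\omega,\theta}=\theta\cdot\mathbf 1\big[\theta\le W_T(z,z')_\omega<2\theta\big].$$
Only finitely many layers are nonzero, and $\|A_T\|\le\|W_T\|$. Define $\hat B_T(e)\in\mathbb R_+^\Omega$ by $\hat B_T(e)_\omega=\max_\theta B_T^A(e)_{\omega,\theta}$. Lemma 4.3 gives $\Gamma(\hat B)\lesssim L^{1/q}$. We claim that
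$$\Psi_P\lesssim f_T(s)+\frac{f_T^*(s)}K+\frac\Lambda\varepsilon\sum_{e\in P}\hat B_T(e).\tag{6.2}$$

*Proof of (6.2).* Fix $\omega$, and let $\beta=\sum_{e\in P}\hat B_T(e)_\omega$. Let $\rho_\theta$ be the probability of layer $\theta$ under $\pi_s$. Let $\rho'_\theta$ be its mass under the measure that defines $\Psi_P$. Then
$$(\Psi_P)_\omega\le2\sum_\theta\theta\rho'_\theta,\qquad\sum_\theta\theta\rho_\theta\le f_T(s)_\omega,\qquad\rho'_\theta\le\min\{1,K\rho_\theta\}.$$

Now slide the second walk along $P$. In coordinate $(\omega,\theta)$,
$$\theta\rho'_\theta\le\mathbb E_\sigma\sum_z\mu_s^\sigma(z)A_T^\sigma(z,t)\le\theta\rho_\theta+\sum_{(u,v)\in P}\mathbb E_\sigma\sum_z\mu_s^\sigma(z)\,|A_T^\sigma(z,v)-A_T^\sigma(z,u)| .$$
In the term for $e=(u,v)$, use $\mu_s^\sigma\le\Lambda\mu_u^\sigma+(\mu_s^\sigma-\Lambda\mu_u^\sigma)_+$. The first summand contributes at most $\Lambda\hat B_T(e)_\omega$. The second contributes at most $\theta\,\eta_P(e)\delta_T(e)$, by Fact 2.3 and because $\sigma$ and $3T-\sigma$ are both at least $T$. Since Case 3 does not apply,
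$$\rho'_\theta\le\rho_\theta+\Lambda\beta/\theta+\varepsilon .$$

The layers with $\theta\le\Lambda\beta/\varepsilon$ contribute at most $2\Lambda\beta/\varepsilon$ to $\sum_\theta\theta\rho'_\theta$. Every other layer has $\rho'_\theta\le\rho_\theta+\min\{K\rho_\theta,2\varepsilon\}$.

Markov's inequality gives $\rho_\theta\le(f_T^*(s)_\omega/\theta)^q$. Sum the geometric series on both sides of $\theta=f_T^*(s)_\omega\,(K/\varepsilon)^{1/q}$. This yields
$$\sum_\theta\theta\min\{K\rho_\theta,2\varepsilon\}\lesssim K^{1/q}\varepsilon^{1/p}f_T^*(s)_\omega\le f_T^*(s)_\omega/K ,$$
which proves (6.2).

Pair (6.2) with $\gamma_P$ and sum over the paths of Case 4. For the first two terms use Lemma 5.1(b), Lemma 6.1 and (3.3). For the third use (4.2). The contribution is
$$\lesssim\Big(\frac L{(\ln K)^{1/p}}+L^{1/q}\ln K\Big)+\frac{L\ln K}K+K^{2p}L^{1-1/(2p)}.$$

We have $K\to\infty$ and $K^{2p}\le\ln L$. So every term in the four cases is $\lesssim L/(\ln K)^{1/p}$. This completes the proof of Proposition 3.2, and with it those of Lemma 3.1 and Theorem 2.1. □

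## 7 Linear can't keep up

**Proof of Theorem 2.2.** Let $G$ be a 3-regular graph with edge expansion bounded below by a positive constant. Let a linear scheme be given by vectors $\vec f_v$. A unit flow from $s$ to $t$ has $\ell_1$-norm at least the hop distance from $s$ to $t$. So the average of $\|\vec f_s-\vec f_t\|_1$ over all pairs of nodes is $\Omega(\log n)$.

In an expander, every cut contains a fraction of the edges that is at least a constant times the fraction of pairs it separates. Every $\ell_1$-metric is a nonnegative combination of cuts. Hence the average of $\|\vec f_s-\vec f_t\|_1$ over the edges $\{s,t\}$ is also $\Omega(\log n)$.

Place a unit demand on each edge. Routing each demand on its own edge costs $|E|$. The linear scheme creates an average load of $\Omega(\log n)$, so by convexity it costs $\Omega(|E|\log^pn)$. □

## 8 Conclusions

For every fixed $p\ge2$, the worst-case ratio of oblivious routing for average latency is $o(\log^pn)$, while the best worst-case ratio of linear schemes is $\Theta(\log^pn)$. Trees and electrical flows are optimal for congestion, but they are not optimal for average latency.

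A gap remains between our bound and the $\Omega((\log n/\log\log n)^p)$ bound of [5]. The triple logarithm comes from Case 3, where entropy controls the distributions along an optimal path only up to an error of order $1/\ln\Lambda$. This forces $K$ to be polylogarithmic in $L$. An argument that allowed $K=L^{\Omega(1)}$ would save a factor $\log\log n$. We suspect that the lower bound is the truth.

Our scheme comes from a minimax argument, and we do not know how to find it in polynomial time. The range $1<p<2$ also remains open.
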